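# Benign Overfitting in Two-layer Convolutional Neural Networks Below the Signal Learning Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Chen, Belkin and Gu (2022) studied two-layer convolutional neural networks (CNNs) with ReLU$^q$ activation, $q>2$, trained by gradient descent on $n$ examples. They showed that the test loss changes from small to constant at $n\cdot\mathrm{SNR}^q\approx1$, and called the lower side harmful overfitting. We show that the classification error has a different threshold. For width $m$ and dimension $d$ it is, up to logarithmic factors,
$$\mathrm{SNR}\approx\min\Big\{n^{-1/q},\ \big(n^2\min\{m,d/n\}\big)^{-1/(4q)}\Big\},$$
provided the initialization is not too small and training is not exponentially long. Wide networks therefore have a third phase, in which they fit the data by memorizing noise and still classify almost perfectly. We prove matching upper and lower bounds, and we compute the exact asymptotic error across the new transition for every label-flip rate below $1/2$. We also prove the original test loss transition for all late iterates, with faster rates, under $d=\tilde\Omega(n^2)$ and with no polynomial relation between $d$ and $m$.

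## 1 Introduction

Large neural networks are routinely trained until they fit every training label, and they often predict well afterwards (Zhang et al., 2017). Following Bartlett et al. (2020), this is called *benign overfitting*. One of its first analyses outside the kernel regime is due to Cao et al. (2022). They train a two-layer CNN on inputs made of one signal patch and one noise patch. When $n\cdot\mathrm{SNR}^q$ is large, the filters learn the signal and the test loss is small. When it is small, they memorize the noise and the test loss stays above a constant.

That result leaves two issues open. First, a constant logistic loss does not imply a bad classifier. A network with tiny test outputs has loss about $\log2$ even if every sign is correct. Second, the result needs the dimension to grow polynomially with the width ($d=\tilde\Omega(m^4n^4)$ for $q=3$), and it guarantees only one good iterate within a polynomial horizon. This paper addresses both issues in the same model.

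- **The threshold for the test error.** In the memorization regime, the error is governed by $n\cdot\mathrm{SNR}^{2q}\sqrt{\min\{m,d/n\}}$. If this quantity is small, the error stays above $1/5$ forever. If it is large and the initialization is not too small, the error stays below $1/d$ for a stretched-exponential time. When $m\gg n^2$ and $d\gg n^3$, benign overfitting thus occurs below the known threshold, by a factor that can be polynomial.
- **The exact error.** We give the limiting test error across this transition, with explicit constants and any label-flip rate $p<1/2$.
- **A stronger test loss transition.** We prove both theorems of Cao et al. (2022) under $d=\tilde\Omega(n^2)$, for a larger range of initializations and for all late iterates. The accuracy-dependent part of the iteration count improves by a factor $m^2$.

The closest result on the test error is that of Kou et al. (2023), for the ReLU activation. Their threshold is $nd\cdot\mathrm{SNR}^4\asymp1$. For $m\ge d/n$, our new boundary reads $nd\cdot\mathrm{SNR}^{4q}\approx1$, which formally becomes theirs at $q=1$. The thresholds of Cao et al. and Kou et al. therefore reflect two different mechanisms, and both are present when $q>2$.

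**Notation.** We write $z_+=\max\{z,0\}$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. For $v\in\mathbb R^m$, let $|v|_q=(m^{-1}\sum_r|v_r|^q)^{1/q}$. Positive constants $C,c$ depend only on $q$ and may change from line to line. We put $\iota=\log(dm)$, and $\tilde O,\tilde\Omega$ hide logarithmic factors.

## 2 Related Work

Benign overfitting in linear models was analyzed by Bartlett et al. (2020) for regression and by Chatterji and Long (2021) for classification. Muthukumar et al. (2021) found a linear regime in which interpolation succeeds at classification but fails at regression. Our middle phase is a separation of a similar kind, arising from nonconvex training.

For neural networks, Frei et al. (2022) proved benign overfitting with smoothed leaky ReLU activations. In the patch model, Kou et al. (2023) treated ReLU CNNs with $d=\tilde\Omega(n^2)$ and a small flip rate, and Meng et al. (2024) treated XOR-type signals. Xiang and Chakraborty (2026) analyzed filter alignment in ReLU CNNs, without studying the test error.

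Two works give error lower bounds for activations closer to ours. Huang et al. (2025) consider $q=2$ at $\mathrm{SNR}=\tilde O(n^{-1/2})$. Shi et al. (2025) consider a Huberized ReLU, which is polynomial near zero. They prove error at least $0.11$ in the memorization regime, under the extra assumption that the initialization scale is $O(1/(m\|\mu\|\sqrt d))$. Theorem 4.4 shows that for ReLU$^q$ no such bound holds throughout that regime.

## 3 Problem Setup

We use the model of Cao et al. (2022), with optional label noise. Their setting is $p=0$.

**Definition 3.1.** Fix $\mu\in\mathbb R^d\setminus\{0\}$ and $p\in[0,1/2)$, and let $P$ be the orthogonal projection onto $\mu^\perp$. A pair $(x,y)\sim\mathcal D$ is drawn as follows.

1. The clean label $\hat y$ is uniform on $\{\pm1\}$. It is flipped with probability $p$ to give $y$.
2. Independently, $\xi\sim N(0,\sigma_p^2P)$.
3. The input $x$ consists of the patches $\hat y\mu$ and $\xi$, in either order.

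**Two-layer CNNs.** The network has filters $w_{j,r}\in\mathbb R^d$, for $j\in\{\pm1\}$ and $r\in[m]$. For a fixed real $q>2$, it computes
$$f(W,x)=h(\hat y\mu)+h(\xi),\qquad h(v)=\frac1m\sum_{j,r}j\,\langle w_{j,r},v\rangle_+^q .$$
Let $\ell(z)=\log(1+e^{-z})$. Given $n$ independent examples, the training loss, test loss and test error are
$$L_S(W)=\frac1n\sum_i\ell(y_if(W,x_i)),\quad L_{\mathcal D}(W)=\mathbb E\,\ell(yf(W,x)),\quad \mathrm{Err}(W)=\mathbb P(yf(W,x)\le0).$$
The entries of $W^{(0)}$ are independent $N(0,\sigma_0^2)$, and $W^{(t+1)}=W^{(t)}-\eta\nabla L_S(W^{(t)})$. We abbreviate
$$\nu=\mathrm{SNR}=\frac{\|\mu\|}{\sigma_p\sqrt d},\quad s=\sigma_0\sigma_p\sqrt d,\quad\bar\eta=\eta\sigma_p^2d,\quad M=\min\Big\{m,\frac dn\Big\},\quad\Lambda_t=\log(e+\bar\eta t).$$

## 4 Main Results

All results assume the following condition, in which $K$ is a sufficiently large constant depending only on $q$. The constants $C,c$ never depend on $K$.

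**Condition 4.1.**

1. $n,m\ge\iota^K$ and $d\ge\max\{K,\iota^{4K}n^2\}$.
2. $\eta\le\min\{\|\mu\|^{-2},(\sigma_p^2d)^{-1}\}$.
3. $\iota^Knd^{-1/2}\le\sigma_0\max\{\sigma_p\sqrt d,\|\mu\|\}\le\iota^{-K}$.

Up to its unspecified logarithmic factors, Condition 4.2 of Cao et al. (2022) implies this one. It further requires $d=\tilde\Omega(m^{\max\{2,4/(q-2)\}}n^{\max\{4,(2q-2)/(q-2)\}})$, and its upper bound in item 3 is polynomially small in $m$ and $n$.

We begin with the two sides of the test loss transition.

**Theorem 4.2 (Signal learning).** Let $p=0$ and $n\nu^q\ge\iota^{q/2}$. The lower bound on $\sigma_0$ may be dropped. With probability at least $1-1/d$, for every $t\ge Cm/(\eta\sigma_0^{q-2}\|\mu\|^q)$:

1. $\max_r\langle w_{j,r}^{(t)},j\mu\rangle\ge1$ for both $j$, and $\max_{j,r,i}|\langle w^{(t)}_{j,r},\xi_i\rangle|\le Cs\sqrt\iota$.
2. $L_S(W^{(t)})\le Cm/(\eta\|\mu\|^2t)$.
3. $L_{\mathcal D}(W^{(t)})\le2L_S(W^{(t)})+e^{-c/s^2}$ and $\mathrm{Err}(W^{(t)})\le e^{-c/s^2}$.

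On the same event, $L_{\mathcal D}(W^{(t)})\to0$ as $t\to\infty$.

From now on, $T=2\lceil C_0mn/(\bar\eta s^{q-2})\rceil$ for a large constant $C_0$.

**Theorem 4.3 (Noise memorization).** Let $p\in[0,1/2)$ and $n\nu^q\le\iota^{-q/2}$. With probability at least $1-1/d$, for every $t\ge T$:

1. $\max_r\langle w^{(t)}_{y_i,r},\xi_i\rangle\ge1$ for all $i$, and $\max_{j,r}|\langle w^{(t)}_{j,r},\mu\rangle|\le C\sigma_0\|\mu\|\sqrt\iota$.
2. Every training example is classified correctly, and $L_S(W^{(t)})\le Cmn/(\bar\eta t)$.
3. $L_{\mathcal D}(W^{(t)})\ge\log2-1/n$.

The corresponding rates of Cao et al. (2022) have $m^3$ in place of $m$, and their SNR conditions depend on the target accuracy. Our main theorem shows that the regime of Theorem 4.3 splits in two.

**Theorem 4.4 (Test error).** Let $p=0$ and $\nu\le1$, and put $H=\min\{1,n\nu^{2q}\}\,(s\sqrt d/n)^q$. With probability at least $1-1/d$, every $t\ge T$ satisfies item 2 of Theorem 4.3 and the following.

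1. If $n\nu^{2q}\sqrt M\ge\iota^K$ and $\Lambda_t\le\iota^{-K}H$, then $\mathrm{Err}(W^{(t)})\le1/d$.
2. If $n\nu^q\le\iota^{-q/2}$ and $n\nu^{2q}\sqrt M\le\iota^{-K}$, then $\mathrm{Err}(W^{(t)})\ge1/5$.
3. If $n\nu^q\le\iota^{-q/2}$ and $\Lambda_t\ge n^qH$, then $\mathrm{Err}(W^{(t)})\ge1/5$.

The time window in item 1 is long unless $\sigma_0$ is small. Suppose that $n\nu^q\le\iota^{q/2}$ and $n\nu^{2q}\sqrt M\ge\iota^K$. Then $\sqrt M\ge n\iota^{K-q}$, so $\sqrt d/n\ge\sqrt{M/n}\ge\iota M^{1/4}$. If $s\ge M^{-(q-2)/(8q)}$, this gives $\iota^{-K}H\ge\iota^2M^{(q-2)/8}$, whereas $\Lambda_T\le C\iota$.

For such initializations and polynomial $\bar\eta t$, the theorems thus give the threshold stated in the abstract. The training loss tends to zero in each of three phases:

| Regime, up to logarithms | Test loss | Test error |
|---|---|---|
| $n\nu^q\gg1$ | tends to $0$ | $\le1/d$ |
| $n\nu^q\ll1\ll n\nu^{2q}\sqrt M$ | $\ge\log2-1/n$ | $\le1/d$ |
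| $n\nu^q\ll1$ and $n\nu^{2q}\sqrt M\ll1$ | $\ge\log2-1/n$ | $\ge1/5$ |

The middle phase exists when $M\gg n^2$. Item 3 shows that it eventually ends, so a restriction on $t$ and $\sigma_0$ is necessary in item 1.

**Comparison with Cao et al. (2022).** The middle phase occurs under their own hypotheses. Take $q=3$, $m=n^4$, $d=n^{30}$ and $s=n^{-10}$. Their threshold is $\nu\approx n^{-1/3}$, while the error threshold is $\nu\approx n^{-1/2}$. At $\nu=n^{-0.45}$ their harmful overfitting theorem applies, yet the error is at most $1/d$ from time $T$ until $\bar\eta t=\exp(n^{10})$.

Our last theorem resolves the new transition exactly. Let $\kappa_a=\mathbb EZ_+^a$ for $Z\sim N(0,1)$, and put
$$\vartheta=\frac{(2\log m)^{1-q/2}}{q-2},\qquad V=\frac{2(\kappa_{2q}-\kappa_q^2)}m+4q^2\kappa_{q-1}^4\vartheta^2\,\frac nd,\qquad R=\frac{q\kappa_{2q-2}\,\vartheta\,n\nu^{2q}}{\sqrt V}.$$

**Theorem 4.5 (Exact error).** Fix $q>2$ and $p\in[0,1/2)$. Consider a sequence of problems with $d\to\infty$, $n\nu^q\le\iota^{-q/2}$ and $\log m/\log\iota\to\infty$. Let $t\ge T$ be deterministic with $\Lambda_t\le(s\sqrt d/n)^q/(m\iota^{2q})$. Then
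$$\mathrm{Err}(W^{(t)})=p+(1-2p)\,\Phi\big(-(1-2p)R\big)+o_{\mathbb P}(1).$$

In this setting the network fits every flipped label, and its error tends to the Bayes error $p$ if and only if $R\to\infty$.

## 5 Overview of Proof Technique

Dividing the inputs by $\sigma_p\sqrt d$ and multiplying the filters by the same number turns $(\|\mu\|,\sigma_0,\eta)$ into $(\nu,s,\bar\eta)$ and leaves all outputs unchanged. We therefore assume $\xi\sim N(0,P/d)$. All deterministic statements below are made on the event of Lemma A.1.

**Main challenges.** In the memorization regime, the signal's contribution to a test output is far below the scale $s^q$ of a single initial neuron. Meanwhile, a few filters may reach pre-activations of order $m^{1/q}$. We must show that these filters neither disrupt training nor hide the signal, and we cannot assume that $d$ is large compared with $m$.

### 5.1 Iterative Analysis with One Clock per Example

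We start from the signal-noise decomposition of Cao et al. (2022), in a different normalization. Let $G_{ii'}=\langle\xi_i,\xi_{i'}\rangle$, and let $I_k=\{i:\hat y_i=k\}$ for $k=\pm1$. Define
$$z^{(t)}_{j,r,i}=\langle w^{(t)}_{j,r},\xi_i\rangle,\quad a^{(t)}_{j,r,k}=\langle w^{(t)}_{j,r},k\mu\rangle_+,\quad g_i^{(t)}=-\ell'(y_if(W^{(t)},x_i)),\quad\alpha=\frac{q\bar\eta}{nm},$$
$$\theta_i^{(t)}=\alpha g_i^{(t)},\quad\tau_i^{(t)}=\sum_{t'<t}\theta_i^{(t')},\quad\rho^{(t)}_{j,r,i}=\sum_{t'<t}\theta_i^{(t')}(z^{(t')}_{j,r,i})_+^{q-1},\quad\Theta_k^{(t)}=\sum_{i\in I_k}y_i\hat y_i\theta_i^{(t)}.$$
We call $\tau_i$ the *clock* of example $i$. Indices are dropped when they are clear.

**Lemma 5.1.** For $t'\le t$,
$$Pw^{(t)}_{j,r}=Pw^{(0)}_{j,r}+j\sum_iy_i\rho^{(t)}_{j,r,i}\xi_i,\tag{5.1}$$
$$\big|z^{(t')}_{j,r,i}-z^{(0)}_{j,r,i}-jy_iG_{ii}\rho^{(t')}_{j,r,i}\big|\le E^{(t)}_{j,r,i}:=\sum_{i'\ne i}|G_{ii'}|\rho^{(t)}_{j,r,i'}.\tag{5.2}$$
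As long as $\langle w_{j,r},\mu\rangle$ keeps its sign,
$$a^{(t+1)}_{j,r,k}=a^{(t)}_{j,r,k}+jk\,\nu^2\Theta_k^{(t)}(a^{(t)}_{j,r,k})^{q-1}.\tag{5.3}$$

*Proof.* Projecting the update onto $\mu^\perp$ gives (5.1). Since $\rho$ is nondecreasing, (5.2) follows. If $a_{j,r,k}>0$, exactly the signal patches in $I_k$ activate the filter, and projecting onto $k\mu$ gives (5.3). ∎

Instead of bounding each coefficient, we bound the norm $|\cdot|_q$ across filters. The loss controls this norm directly, and Minkowski's inequality passes the bound to the interference $E$ with no factor of $m$.

**Proposition 5.2.** Suppose that $\nu\le1$, and that $p=0$ or $n\nu^q\le\iota^{-q/2}$. Then $|\rho^{(t)}_{j,\cdot,i}|_q\le B_t:=C_1\Lambda_t^{1/q}$ for all $t,j,i$, where $C_1$ is a constant. For $t\ge T$, all training margins are positive and $L_S(W^{(t)})\le C/(\alpha t)$.

If $n\nu^q\le\iota^{-q/2}$, then also $\sum_i\tau_i^{(t)}\le Cns^{2-q}$ for all $t$, and for $t\ge T$ and all $i$,
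$$|(z^{(t)}_{y_i,\cdot,i})_+|_q\ge1,\qquad|\rho^{(t)}_{y_i,\cdot,i}|_q^q\ge\max\{1,c\Lambda_t/\iota\}.$$

The clocks are bounded because the recursion $v\leftarrow v+\theta v^{q-1}$ blows up after a finite total clock. Comparing such blow-up times is the tensor power method argument of Allen-Zhu and Li (2020). At late times we use smoothness proportional to the loss and track $\log(1/L_S)$, as Lyu and Li (2020) do.

### 5.2 Signal Margin versus Test Noise

Let $\Gamma_k^{(t)}=k\,h^{(t)}(k\mu)$. A test point satisfies $\hat yf=\Gamma_{\hat y}+\hat yh(\xi)$, so we compare $\Gamma_k$ with $h(\xi)$. Each signal-activated filter drifts slightly in the correct direction before the clocks stop. These drifts add up to a margin of about $s^qn\nu^{2q}$.

**Lemma 5.3.** If $p=0$, $\nu\le1$ and $t\ge T$, then
$$\Gamma_k^{(t)}\ge\min\{1,\ s^q(\iota^{-C}n\nu^{2q}-\iota^Cm^{-1/2})\}.$$
If $n\nu^q\le\iota^{-q/2}$, then $|\Gamma_k^{(t)}|\le\iota^Cs^q(n\nu^{2q}+\nu^qm^{-1/2})$ for all $t$.

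A clock is stopped by the few filters that start best aligned with its example. The other coefficients of that example remain $\tilde O(s)$. The exceptional fraction of filters is at most a constant times
$$\varphi_t=\iota^{2q}\Big[\Big(\frac n{s\sqrt d}\Big)^q\Lambda_t+\frac1m\Big].$$

**Lemma 5.4.** Under the assumptions of Proposition 5.2, if $\varphi_t\le0.01$, then
$$\mathbb P_\xi\big(|h^{(t)}(\xi)|\le\iota^Cs^q(M^{-1/2}+\varphi_t)\big)\ge1-1/d.$$

For the converse, we find directions along which the trained network is monotone. Kou et al. (2023) also perturb the test noise along the training noises. Here monotonicity ensures that large filters cannot cancel the fluctuations caused by the others.

**Lemma 5.5.** If $n\nu^q\le\iota^{-q/2}$ and $t\ge T$, then for every $\Gamma\ge0$,
$$\mathbb P_\xi(|h^{(t)}(\xi)|\le\Gamma)\le0.52+\frac{\iota^C\,\Gamma}{\max\{s^qM^{-1/2},\ \sqrt n\,d^{-q/2}\Lambda_t\}}.$$

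These three lemmas and Proposition 5.2 are proved in Appendix D. They imply the main theorem.

*Proof of Theorem 4.4.* The claims about training are in Proposition 5.2.

For item 1, let $\psi=\min\{1,n\nu^{2q}\}$. The hypotheses and $M\ge\iota^K$ give $M^{-1/2}\le\iota^{-K/2}\psi$ and $\varphi_t\le2\iota^{2q-K/2}\psi$. Lemma 5.3 then gives $\Gamma_k\ge\iota^{-C}s^q\psi$ for both $k$. Lemma 5.4 gives $|h(\xi)|\le\iota^{C-K/2}s^q\psi$ with probability at least $1-1/d$. For large $K$, the margin is positive on this event.

For items 2 and 3, let $\Gamma=\max_k|\Gamma_k|$. Since $y$ is independent of $\xi$,
$$\mathrm{Err}\ge\tfrac12\mathbb P(h(\xi)<-\Gamma)+\tfrac12\mathbb P(h(\xi)>\Gamma)=\tfrac12\big(1-\mathbb P(|h(\xi)|\le\Gamma)\big).$$
Here $n\nu^{2q}\le1$ and $\nu^q\le1/n$. Lemmas 5.3 and 5.5 give
$$\mathbb P(|h(\xi)|\le\Gamma)\le0.52+\iota^C\Big(\nu^q+\min\Big\{n\nu^{2q}\sqrt M,\ \frac{n^qH}{\sqrt n\,\Lambda_t}\Big\}\Big).$$
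Under either hypothesis, this is at most $0.52+2\iota^{C-K/2}\le0.6$. ∎

## 6 Conclusion and Future Work

For ReLU$^q$ CNNs, the condition $n\cdot\mathrm{SNR}^q\gtrsim1$ decides whether the test loss is small, but a wide network can classify correctly with a much weaker signal. We identified the error threshold and the exact error across it. Several questions remain open. The logarithm of the lifetime of the middle phase is located only between $\iota^{-K}H$ and $n^qH$, which also leaves a range of small initializations undecided. We treat label noise only in the memorization regime. We also do not know whether $d=\tilde\Omega(n^2)$ is necessary.

## Appendix A. Preliminary Lemmas

Since $d\ge K$, we may assume that $\iota$ exceeds any given constant depending on $q$. Let $Q$ be the projection onto the orthogonal complement of $\mathrm{span}\{\mu,\xi_1,\dots,\xi_n\}$, and let $\mathbf y=(y_1,\dots,y_n)$. Let $u_1$ be the unit vector along $\sum_i(G^{-1}\mathbf y)_i\xi_i$, and let $u_2$ be the unit vector along $Q\sum_{j,r}jw^{(0)}_{j,r}$.

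**Lemma A.1.** With probability at least $1-1/d$, the following hold for all indices.

(a) $|I_k|\ge0.45n$ and $|G_{ii'}-\delta_{ii'}|\le C\sqrt{\iota/d}$.

(b) $|z^{(0)}|\le Cs\sqrt\iota$, $\;a^{(0)}\le Cs\nu\sqrt\iota$, and $s\sqrt d/2\le\|Qw^{(0)}\|\le\|Pw^{(0)}\|\le2s\sqrt d$.

(c) In each family $(z^{(0)}_{j,r,i}/(s\|\xi_i\|))_{r}$ and $(\langle w^{(0)}_{j,r},k\mu\rangle/(s\nu))_r$, and for every real $b$, the fraction of members that are at least $b$ lies between $\bar\Phi(b)/2-C\iota/m$ and $2\bar\Phi(b)+C\iota/m$.

(d) For each $(j,r)$, at least $n/20$ examples have $y_i=j$ and $z^{(0)}_{j,r,i}\ge s$.

(e) $|\Gamma_k^{(0)}|\le\iota^C(s\nu)^q/\sqrt m$, and $\mathbb P_\xi(|h^{(0)}(\xi)|>\iota^Cs^q/\sqrt m)\le1/(2d)$.

(f) $|\langle w^{(0)}_{j,r},u_1\rangle|\le Cs\sqrt\iota$. If $m\le d/n$, then $j\langle w^{(0)}_{j,r},u_2\rangle\ge cs\sqrt{d/m}$.

*Proof.* We take a union bound over at most $(dm)^4$ events, each of probability $O((dm)^{-8})$. Items (a) and (b) are standard Hoeffding, Bernstein and Gaussian tail bounds.

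For (c), each family consists of independent standard normals. Apply Chernoff's bound at the levels where $m\bar\Phi(b)$ is an integer, and use monotonicity in between.

For (d), we may assume $\|Pw^{(0)}_{j,r}\|\ge0.99s\sqrt d$. Given the filter, the examples qualify independently with probability at least $\bar\Phi(1.02)/2>0.07$. Hoeffding's inequality applies.

For (e), fix $v$. Then $h^{(0)}(v)$ is the average of the $m$ independent symmetric variables $\langle w^{(0)}_{1,r},v\rangle_+^q-\langle w^{(0)}_{-1,r},v\rangle_+^q$. With high probability, all are at most $(Cs\|v\|\sqrt\iota)^q$ in absolute value. Hoeffding's inequality, conditional on the absolute values, gives $|h^{(0)}(v)|\le\iota^C(s\|v\|)^q/\sqrt m$ outside probability $(dm)^{-10}$. Take $v=\pm\mu$. Then take $v=\xi$ and use Fubini's theorem and Markov's inequality.

For (f), the first claim holds because $u_1$ depends only on the data. For the second, let $v=Q\sum_{j,r}jw^{(0)}_{j,r}$, so that $\|v\|\le Cs\sqrt{md}$. Given the data and $w^{(0)}_{j,r}$, the variable $j\langle w^{(0)}_{j,r},v\rangle-\|Qw^{(0)}_{j,r}\|^2$ is centered Gaussian with variance at most $8ms^4d$. Hence $j\langle w^{(0)}_{j,r},v\rangle\ge s^2d/4-Cs^2\sqrt{md\iota}\ge s^2d/8$ when $m\le d/n$. ∎

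We write $\omega=\max_i\sum_{i'}|G_{ii'}-\delta_{ii'}|$. By (a), $\|G-I\|\le\omega\le Cn\sqrt{\iota/d}\le\iota^{-K}$.

## Appendix B. Signal-noise Decomposition Analysis

**Lemma B.1.** Let $v_0,\dots,v_t>0$ and $x_0,\dots,x_{t-1}\ge0$.

(i) If $v_{t'+1}\le v_{t'}+x_{t'}v_{t'}^{q-1}$ for all $t'<t$, then $v_t^{2-q}\ge v_0^{2-q}-(q-2)\sum x_{t'}$.

(ii) If $v_{t'+1}\ge v_{t'}+x_{t'}v_{t'}^{q-1}$ and $x_{t'}v_{t'}^{q-2}\le\chi$ for all $t'<t$, then $(q-2)(1-q\chi)\sum x_{t'}\le v_0^{2-q}$.

*Proof.* For $x\ge0$, Taylor's theorem gives $1-(q-2)x\le(1+x)^{2-q}\le1-(q-2)x(1-qx)$. Apply this with $x=x_{t'}v_{t'}^{q-2}$, multiply by $v_{t'}^{2-q}$, and telescope. ∎

**Lemma B.2.** (i) If $p=0$, then $a_{k,r,k}$ is nondecreasing, $a_{-k,r,k}$ is nonincreasing, and
$$\Gamma_k^{(t+1)}-\Gamma_k^{(t)}\ge q\nu^2\Theta_k^{(t)}\cdot\frac1m\sum_r(a^{(t)}_{k,r,k})^{2q-2}.\tag{B.1}$$

(ii) If $n\nu^q\le\iota^{-q/2}$ and $\sum_i\tau_i^{(t)}\le2\sqrt\iota\,ns^{2-q}$, then $a^{(t')}=(1+O(\iota^{-1/2}))a^{(0)}$ for $t'\le t$, and
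$$\Gamma_k^{(t)}-\Gamma_k^{(0)}=q\nu^2\cdot\frac1m\sum_{j,r}(a^{(0)}_{j,r,k})^{2q-2}\cdot\Big[\sum_{i\in I_k}y_i\hat y_i\tau_i^{(t)}+O(\iota^{-1/2})\sum_i\tau_i^{(t)}\Big].\tag{B.2}$$

In both cases, the signal patch lowers each training margin by at most $(Cs\nu\sqrt\iota)^q\le0.01$.

*Proof.* (i) Here $\Theta_k\ge0$. For $j=-k$, the relative decrease in (5.3) is at most $\nu^2n\alpha(a^{(0)})^{q-2}\le q/m<1$, so signs are preserved. Convexity of $a^q$ gives (B.1).

(ii) While $a\le2a^{(0)}$, the absolute relative changes in (5.3) sum to at most
$$\nu^2(Cs\nu\sqrt\iota)^{q-2}\sum_i\tau^{(t)}_i\le Cn\nu^q\iota^{(q-1)/2}\le C\iota^{-1/2}.$$
Induction shows that signs are preserved and gives the first claim. Each step therefore changes $jk\,a^q$ by $q\nu^2\Theta_k(a^{(0)})^{2q-2}(1+O(\iota^{-1/2}))$. Sum this, using $\Gamma_k=m^{-1}\sum_{j,r}jk\,a_{j,r,k}^q$. ∎

**Lemma B.3.** Let $\tau_0=c_0(s\sqrt\iota)^{2-q}$ for a small constant $c_0$. If $\max_i\tau_i^{(t)}\le\tau_0$, then at all times up to $t$,
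$$\rho\le s\sqrt\iota,\qquad E\le s/2,\qquad|z|\le Cs\sqrt\iota,\qquad|h(\xi_i)|\le0.1.$$

*Proof.* By (5.2) and Lemma A.1, the first bound implies the other three. If they hold before time $t'\le t$, then $\rho^{(t')}\le\tau_0(Cs\sqrt\iota)^{q-1}\le s\sqrt\iota$. ∎

## Appendix C. Signal Learning

This appendix proves Theorem 4.2.

### C.1 First Stage

We show by induction that $\max_i\tau_i^{(t)}\le\tau_0$ for all $t$. Suppose this holds at time $t$. By Lemma B.3, up to time $t$ every margin in $I_k$ is within $0.1$ of $\Gamma_k$. Since $\log|\ell'|$ is $1$-Lipschitz, $\theta_i\le C\Theta_k/n$ for $i\in I_k$, and $\Theta_k$ is within constant factors of $n\alpha|\ell'(\Gamma_k)|$.

By Lemma A.1(c), some $a=a_{k,r,k}$ starts at $s\nu$ or above. As $\Gamma_k\ge a^q/m-0.01$, its relative step satisfies
$$\nu^2\Theta_ka^{q-2}\le Cm^{-1}a^{q-2}e^{-a^q/m}\le Cm^{-2/q}.$$
Lemma B.1(ii) gives
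$$\nu^2\sum_{t'\le t}\Theta_k^{(t')}\le C(s\nu)^{2-q}.\tag{C.1}$$
Thus $\tau_i^{(t+1)}\le Cs^{2-q}/(n\nu^q)\le\tau_0$, which closes the induction.

Since $\Gamma_k$ is nondecreasing, (C.1) also gives
$$t\,|\ell'(\Gamma_k^{(t)})|\le\frac{Cm}{\bar\eta\nu^qs^{q-2}}=\frac{Cm}{\eta\sigma_0^{q-2}\|\mu\|^q}.$$
Hence $\Gamma_k\ge1$ after a constant multiple of this many steps. With Lemma B.3, this proves item 1.

### C.2 Second Stage

Once $\Gamma_k\ge1$, Jensen's inequality gives $m^{-1}\sum_ra_{k,r,k}^{2q-2}\ge1$. By (B.1), $e^{\Gamma_k}$ then grows by at least $c\nu^2\bar\eta/m$ per step. Since $L_S\le C\max_ke^{-\Gamma_k}$ and $\nu^2\bar\eta=\eta\|\mu\|^2$, item 2 follows after doubling the starting time.

### C.3 Population Loss

By (5.1) and Lemma B.3, $\|Pw^{(t)}_{j,r}\|\le3s\sqrt d$. Minkowski's inequality gives $(\mathbb E|h(\xi)|^l)^{1/l}\le(Cs\sqrt l)^q$ for $l\ge1$. Taking $l=c/s^2$ yields $\mathbb P(|h(\xi)|>0.1)\le e^{-c/s^2}$, which bounds the error.

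If $|h(\xi)|\le0.1$, the loss is at most $e^{0.1}\ell(\Gamma_y)$. Otherwise it is at most $1+|h(\xi)|$, and by Cauchy–Schwarz this case contributes at most $e^{-c/s^2}$. Also $L_S\ge0.45e^{-0.1}\sum_k\ell(\Gamma_k)$. Together these prove item 3. Finally, $\Gamma_k\to\infty$ while the moments of $h(\xi)$ stay bounded, so $L_{\mathcal D}\to0$. ∎

## Appendix D. Noise Memorization

Throughout this appendix $\nu\le1$, and one of two cases holds.

- **(W)** $n\nu^q\le\iota^{-q/2}$.
- **(I)** $p=0$ and $n\nu^q>\iota^{-q/2}$. In this case $n\nu^2\ge n^{1-2/q}/\iota\ge1$.

Write $L_t=L_S(W^{(t)})$. Call $t$ *admissible* if every $t'<t$ satisfies
$$L_{t'}\Lambda_{t'}^2\le\iota^3\qquad\text{and, in case (W),}\qquad\sum_i\tau_i^{(t')}\le\sqrt\iota\,ns^{2-q}.\tag{D.1}$$
One step adds at most $n\alpha$ to the total clock, so Lemma B.2 applies at every admissible time. Section D.2 shows that all times are admissible.

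### D.1 Bounds Along the Trajectory

**Lemma D.1.** If $t$ is admissible, then $|\rho^{(t)}_{j,\cdot,i}|_q\le B_t$ and $|a^{(t)}_{j,\cdot,k}|_q\le B_t$. Moreover, at all times before $t$, both $\theta_i(z_{j,r,i})_+^{q-2}$ and $\nu^2|\Theta_k|a_{j,r,k}^{q-2}$ are at most $\chi:=\iota^{-3}$.

*Proof.* We use strong induction on $t$, the case $t=0$ being clear. For $t'<t$, (5.2) and Minkowski's inequality give $|z^{(t')}|_q\le2B_{t'}$. Hence $\max_r|z^{(t')}|\le2m^{1/q}B_{t'}$, and the same bound holds for $a$. Since $|\ell'|\le\ell$, we have $\sum_i\theta_i^{(t')}\le qL_{t'}/m$. Both relative steps are therefore at most $Cm^{-2/q}L_{t'}\Lambda_{t'}\le\chi$.

Write $B=B_t$. For given $(j,i)$, let $D_r=|z^{(0)}_{j,r,i}|+E^{(t-1)}_{j,r,i}$. Then $|D|_q\le Cs\sqrt\iota+\omega B\le B/10$.

*The case $j=-y_i$.* Before time $t$ we have $z\le D_r-G_{ii}\rho$. So $\rho$ increases only when $G_{ii}\rho<D_r$, and then by at most $\chi D_r$. Thus $\rho^{(t)}\le2D_r$, which suffices. Also $|z_+|_q\le B/10$ before time $t$.

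*The case $j=y_i$.* Let $t_0<t$ be the last time with $|\rho|_q\le B/2$. Step $t_0$ adds at most $2\chi B\le B/4$ to this norm. At times strictly between $t_0$ and $t$, we have $|z_+|_q\ge G_{ii}B/2-B/10\ge B/3$. The margin of example $i$ is then at least
$$(B/3)^q-(B/10)^q-0.01\ge2\Lambda_t,$$
if $C_1$ is large. Since $\alpha t\le qe^{\Lambda_t}/(nm)$, these steps together add at most
$$\alpha t\,e^{-2\Lambda_t}m^{1-2/q}(2B)^{q-1}\le Cm^{-2/q}B/n\le B/(4n).$$

*The signal coordinates.* By Lemma B.2, only $a_{k,\cdot,k}$ in case (I) needs a bound. Use the same last-time argument. While $|a_{k,\cdot,k}|_q>B/2$, every margin in $I_k$ is at least $2\Lambda_t$, so $\Theta_k\le n\alpha e^{-2\Lambda_t}$. The factor $1/n$ in the last display absorbs the extra $n$. ∎

**Lemma D.2.** If $t+1$ is admissible, then $L_{t+1}\le L_t-\frac{\bar\eta}2\|\nabla L_S(W^{(t)})\|^2$.

*Proof.* Let $f_i=f(\cdot,x_i)$, which is $C^2$ because $q>2$. By Lemma D.1 and convexity, the positive parts of the pre-activations have $|\cdot|_q$-norm at most $CB_t$ on the segment from $W^{(t)}$ to $W^{(t+1)}$. On this segment,
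$$\|\nabla f_i\|^2\le Cm^{-2}(mB_t^q)^{2-2/q},\qquad\|\nabla^2f_i\|\le Cm^{-1}(m^{1/q}B_t)^{q-2},$$
where the second bound uses that the Hessian is block diagonal. Both are at most $J=Cm^{-2/q}\Lambda_t^2$, and (D.1) gives $L_tJ\le0.1$.

The step has length at most $\bar\eta L_t\sqrt J$, so each margin moves by at most $0.1$. As $|\ell'|\le\ell$, we get $L_S\le2L_t$ on the segment. As $\ell''\le|\ell'|\le\ell$, we get $\|\nabla^2L_S\|\le4L_tJ\le1/\bar\eta$ there. Taylor's theorem finishes the proof. ∎

**Lemma D.3.** Let $t$ be admissible with $\varphi_t\le0.01$. Put $\zeta=1/\iota$ and define $b$ by $\bar\Phi(b)=\varphi_t$. Call $(j,r,i)$ *quiet* if $E^{(t)}_{j,r,i}\le\zeta s$. Call it *regular* if it is quiet and $z^{(0)}_{j,r,i}\le(b-5\zeta)s$. For all $j,i$:

(i) The fraction of non-quiet $r$ is at most $\frac18\iota^{2q}(n/(s\sqrt d))^q\Lambda_t$. The fraction of non-regular $r$ is at most $C\varphi_t$.

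(ii) $(q-2)G_{ii}\tau_i^{(t)}\le((b-3\zeta)s)^{2-q}$. In particular, $\tau_i^{(t)}\le Cs^{2-q}$.

(iii) For a quiet triple, $v_{t'}=z^{(0)}_++\zeta s+G_{ii}\rho^{(t')}$ satisfies $v_t^{2-q}\ge v_0^{2-q}-(q-2)G_{ii}\tau_i^{(t)}$. For a regular triple, $\rho^{(t)}\le\iota^Cs$.

*Proof.* Since $1/m\le\varphi_t\le0.01$, we have $2\le b\le\sqrt{2\iota}$.

(i) We have $|E^{(t)}|_q\le\omega B_t$. Markov's inequality bounds the non-quiet fraction by $(\iota\omega B_t/s)^q$, which gives the first claim. The second follows from Lemma A.1(c), because $b\zeta\le1$ implies $\bar\Phi(b-6\zeta)\le C\bar\Phi(b)$.

(ii) By Lemma A.1(c), a fraction at least $3\varphi_t/8$ of the indices $r$ have $z^{(0)}_{y_i,r,i}\ge bs\|\xi_i\|\ge(b-\zeta)s$. By (i), one of them is quiet. For this one, (5.2) gives
$$\underline v_{t'}:=(b-2\zeta)s+G_{ii}\rho^{(t')}\le z^{(t')}\qquad(t'\le t).$$
Lemma B.1(ii), with $x_{t'}=G_{ii}\theta_i^{(t')}$, and Lemma D.1 yield
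$$(q-2)(1-2q\chi)G_{ii}\tau_i^{(t)}\le((b-2\zeta)s)^{2-q}.$$
The claim follows because $\chi=\iota^{-3}$, while $\zeta/b\ge c\iota^{-3/2}$.

(iii) For either sign of $j$, (5.2) gives $z^{(t')}_+\le v_{t'}$. Lemma B.1(i) gives the first claim. For a regular triple, (ii) then gives
$$(v_t/s)^{2-q}\ge(b-4\zeta)^{2-q}-(b-3\zeta)^{2-q}\ge(q-2)\zeta b^{1-q}\ge\iota^{-C}.\qquad∎$$

### D.2 Convergence of the Training Loss

*Proof of Proposition 5.2.* Time $0$ is admissible. Let $t$ be admissible. We prove the assertions up to time $t$, together with (D.1) at time $t$. By induction this suffices. All times below are at most $t$.

The bound on $\rho$ is Lemma D.1. By Lemma D.2, the loss is nonincreasing, and $L_0\le1$. Put $T_1=T/2$ and $T_2=T_1+\lceil C_2n/\alpha\rceil$, with $C_2$ large. Since $s\ge d^{-1/2}$, we have $\Lambda_{2T_2}\le C\iota$, and hence $\varphi_{T_2}\le0.01$. Lemma D.3(ii) gives $\tau_i\le Cs^{2-q}$ up to time $T_2$.

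*First stage.* Define
$$N_i=|(z_{y_i,\cdot,i})_+|_q^q,\qquad A_i=|a_{y_i,\cdot,\hat y_i}|_q^q.$$
The margin of example $i$ is always at most $N_i+A_i$. Up to time $T_2$, we have $|z^{(0)}|_q+|E|_q\le1/\iota$, so the margin is at least $N_i+A_i-0.1$.

Suppose $t\ge T_1$. The average of $g_i$ over the times before $T_1$ is $\tau_i^{(T_1)}/(\alpha T_1)\le C/C_0$. So the margin is at least $4$ at one of these times, and then one of the following holds.

- $A_i\ge2$. This is possible only in case (I), where it persists.
- $N_i\ge2$. Then $G_{ii}|\rho_{y_i,\cdot,i}|_q\ge2^{1/q}-1/\iota$ from that time on. In particular $|\rho_{y_i,\cdot,i}|_q\ge1$, and $N_i\ge(2^{1/q}-2/\iota)^q\ge1$ up to time $T_2$.

Thus on $[T_1,T_2]$,
$$\text{every margin is positive, and }\max\{N_i,A_i\}\ge1\text{ for all }i.\tag{D.2}$$

*Second stage.* The signal and noise parts of the gradient are orthogonal. Using $G\succeq I/2$ and Jensen's inequality over $r$, we obtain
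$$\bar\eta\|\nabla L_S\|^2\ge\frac\alpha n\Big[\sum_ig_i^2N_i^{2-2/q}+\mathbf 1_{\rm(I)}\,\nu^2\sum_k\Big(\sum_{i\in I_k}g_i\Big)^2|a_{k,\cdot,k}|_q^{2q-2}\Big].\tag{D.3}$$
Assume (D.2). For each $k$, either $N_i\ge1$ throughout $I_k$, or case (I) holds and $|a_{k,\cdot,k}|_q\ge1$. Either way, class $k$ contributes at least $n^{-1}(\sum_{I_k}g_i)^2$ to the bracket. This uses Cauchy–Schwarz in the first case and $n\nu^2\ge1$ in the second.

Positive margins give $\sum_ig_i\ge nL_{t'}/2$. Lemma D.2 then yields $L_{t'+1}\le L_{t'}-c\alpha L_{t'}^2$, so $1/L_{t'}$ grows by at least $c\alpha$ per step. For large $C_2$, this gives $nL_{T_2}\le e^{-3}$.

By monotonicity of the loss, all later margins are at least $2$. So (D.2) continues to hold, and
$$L_t\le C/(\alpha t)\qquad\text{if }t\ge T.$$
Together with $L_t\le1$ and $\Lambda_T\le C\iota$, this gives $L_t\Lambda_t^2\le C\iota^2\le\iota^3$. This is the first half of (D.1).

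*The clocks in case (W).* For $t'\ge T_2$, put $Y_{t'}=\log(1/(nL_{t'}))\ge3$. All margins are at least $Y_{t'}-\log2$, and $A_i\le0.01$. Hence $N_i\ge Y_{t'}/2$. Now (D.3) and Lemma D.2 give
$$Y_{t'+1}\ge Y_{t'}\big(1+c\alpha L_{t'}Y_{t'}^{1-2/q}\big).$$
Since $c\alpha L_{t'}Y_{t'}^{1-2/q}\le1$, raising this to the negative power $2/q-1$ gives
$$Y_{t'+1}^{2/q-1}\le Y_{t'}^{2/q-1}-c\alpha L_{t'}.$$
Thus $\sum_{T_2\le t'<t}\alpha L_{t'}\le C$. As $\sum_i\theta_i^{(t')}\le n\alpha L_{t'}$, we conclude that
$$\sum_i\tau_i^{(t)}\le Cns^{2-q}+Cn\le Cns^{2-q}.$$
This gives the second half of (D.1).

*The lower bounds in case (W).* For $t\ge T$, we have shown $N_i\ge1$ and $|\rho_{y_i,\cdot,i}|_q\ge1$. This suffices when $\Lambda_t\le C\iota$. For larger $\Lambda_t$, we have $t\ge T_2$, and the loss bound gives $Y_t\ge\Lambda_t/2$. Then (5.2) gives
$$G_{ii}|\rho^{(t)}_{y_i,\cdot,i}|_q\ge(\Lambda_t/4)^{1/q}-Cs\sqrt\iota-\omega B_t\ge c\Lambda_t^{1/q}.\qquad∎$$

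### D.3 Population Loss and Test Error

*Proof of Theorem 4.3.* Items 1 and 2 follow from Proposition 5.2 and Lemma B.2(ii). They also give $|\Gamma_k|\le(Cs\nu\sqrt\iota)^q\le1/n$. Since $y$ is centered and independent of $\xi$, we have $\mathbb E[yf]=(1-2p)(\Gamma_1+\Gamma_{-1})/2$. By Jensen's inequality, $L_{\mathcal D}\ge\ell(1/n)\ge\log2-1/n$. ∎

Let $T_0=\lfloor\tau_0/\alpha\rfloor\le T$. Lemma B.3 applies up to time $T_0$, and $\alpha T_0\ge\tau_0/2$. If the margin of example $i$ stays at most $1.1$ until $T_0$, then $g_i\ge1/5$ until then, and so
$$\tau_i^{(T_0)}\ge\tau_0/10.\tag{D.4}$$

*Proof of Lemma 5.3.* For $p=0$, the margin $\Gamma_k$ is nondecreasing, so we may assume $\Gamma_k^{(T_0)}<1$. Then (D.4) holds throughout $I_k$. By Lemma A.1(c), $m^{-1}\sum_r(a^{(0)}_{k,r,k})^{2q-2}\ge c(s\nu)^{2q-2}$. Summing (B.1) gives
$$\Gamma_k^{(T_0)}-\Gamma_k^{(0)}\ge c\nu^2n\tau_0(s\nu)^{2q-2}\ge c\iota^{1-q/2}s^qn\nu^{2q}.$$
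Lemma A.1(e) completes the lower bound. The upper bound follows from (B.2), Lemma A.1(b,e) and $\sum_i\tau_i\le Cns^{2-q}$. ∎

*Proof of Lemma 5.4.* Write $\rho^{(t)}=\rho'+\rho''$, where $\rho'$ keeps the regular triples and $\rho''$ keeps the others. By (5.1), $\langle w^{(t)}_{j,r}-w^{(0)}_{j,r},\xi\rangle$ splits accordingly as $\Delta'_{j,r}+\Delta''_{j,r}$.

Let $U_{j,r}=d^{-1/2}\sum_i\rho''_{j,r,i}$, and note that $nB_t/\sqrt d\le s\varphi_t^{1/q}$. Minkowski's inequality, Hölder's inequality and Lemma D.3(i) give
$$\frac1m\sum_rU_{j,r}^q\le s^q\varphi_t,\qquad\frac1m\sum_rU_{j,r}\le\frac{nB_t}{\sqrt d}(C\varphi_t)^{1-1/q}\le Cs\varphi_t.$$
By Lemma D.3(iii) and Gaussian tail bounds, outside $\xi$-probability $1/(2d)$ all filters satisfy
$$|\langle w^{(0)},\xi\rangle|\le Cs\sqrt\iota,\qquad|\Delta'|\le\iota^Cs\sqrt{n/d}\le s,\qquad|\Delta''|\le C\sqrt\iota\,U.$$
Removing $\Delta''$ changes a neuron's output by at most $C[(s\sqrt\iota)^{q-1}|\Delta''|+|\Delta''|^q]$. Linearizing in $\Delta'$ then costs at most $C(s\sqrt\iota)^{q-2}|\Delta'|^2$. Averaging over the filters, we obtain
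$$h^{(t)}(\xi)=h^{(0)}(\xi)+\frac qm\sum_{j,r}\langle w^{(0)}_{j,r},\xi\rangle_+^{q-1}\sum_iy_i\rho'_{j,r,i}\langle\xi_i,\xi\rangle+O\Big(\iota^Cs^q\Big(\frac nd+\varphi_t\Big)\Big).\tag{D.5}$$
On the same event, the middle term is $O(\iota^Cs^q\sqrt{n/d})$. Lemma A.1(e) bounds the first term outside a further probability $1/(2d)$. ∎

*Proof of Lemma 5.5.* All filters here are taken at time $t$. Suppose $u\perp\mu$ is a unit vector with $j\langle w_{j,r},u\rangle>0$ for all $(j,r)$. Define
$$\Omega_{j,r}=\frac{\|Pw_{j,r}\|^{q-1}\,j\langle w_{j,r},u\rangle}{m\,d^{q/2}},\qquad\Omega(u)=\sum_{j,r}\Omega_{j,r}.$$
Write $\xi=\xi_\perp+Zu/\sqrt d$, where $Z\sim N(0,1)$ is independent of $\xi_\perp$. Then
$$\partial_Zh=\frac q{m\sqrt d}\sum_{j,r}\langle w_{j,r},\xi\rangle_+^{q-1}\,j\langle w_{j,r},u\rangle\ge0.$$
Each event $\langle w_{j,r},\xi\rangle\ge0.01\|Pw_{j,r}\|/\sqrt d$ has probability at least $0.49$. The $\Omega_{j,r}$-weighted fraction of these events that occur is therefore at least $0.01$ with probability at least $0.48$. In that case $\partial_Zh\ge c\,\Omega(u)$.

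For fixed $\xi_\perp$, monotonicity shows that $\{Z:|h|\le\Gamma,\ \partial_Zh\ge c\,\Omega(u)\}$ has Lebesgue measure at most $2\Gamma/(c\,\Omega(u))$. Hence
$$\mathbb P(|h(\xi)|\le\Gamma)\le0.52+C\Gamma/\Omega(u).\tag{D.6}$$
It remains to choose $u$. We use that $\|Pw_{j,r}\|\ge\|Qw^{(0)}_{j,r}\|\ge s\sqrt d/2$.

*The direction $u_2$.* Training does not change $\langle w_{j,r},u_2\rangle$. If $m\le d/n$, Lemma A.1(f) gives $\Omega(u_2)\ge cs^q/\sqrt m$.

*The direction $u_1$.* In case (W), (D.4) holds for all $i$. For the examples in Lemma A.1(d), Lemma B.3 and (5.2) give $z\ge s/2$ until time $T_0$. So every filter has $\sum_i\rho^{(t)}_{j,r,i}\ge cns\iota^{1-q/2}$.

Also $y_i\langle\xi_i,u_1\rangle=(\mathbf y^\top G^{-1}\mathbf y)^{-1/2}\ge(2n)^{-1/2}$. By (5.1) and Lemma A.1(f),
$$j\langle w_{j,r},u_1\rangle\ge\frac{\sum_i\rho_{j,r,i}}{\sqrt{2n}}-Cs\sqrt\iota\ge\frac{\sum_i\rho_{j,r,i}}{2\sqrt n}.$$
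This gives $\Omega(u_1)\ge\iota^{-C}s^q\sqrt{n/d}$.

Finally, (5.1) implies $\|\sum_iy_i\rho_{j,r,i}\xi_i\|\le\|Pw_{j,r}\|+2s\sqrt d\le5\|Pw_{j,r}\|$. So $\|Pw_{j,r}\|\ge c\max_i\rho_{j,r,i}$, and Proposition 5.2 gives
$$\Omega(u_1)\ge\frac c{\sqrt n\,d^{q/2}}\sum_i|\rho_{y_i,\cdot,i}|_q^q\ge\frac{c\sqrt n\,\Lambda_t}{\iota\,d^{q/2}}.$$
Insert the best of the three bounds into (D.6). ∎

### D.4 The Exact Test Error

*Proof of Theorem 4.5.* The assumption on $t$ gives $\iota^{2q}/m\le\varphi_t\le2\iota^{2q}/m$. Thus $b=(1+o(1))\sqrt{2\log m}$ in Lemma D.3. The non-quiet fraction in that lemma is below $1/m$, so every triple is quiet. Put $\tau_*=\vartheta s^{2-q}$, and note that $\tau_*\to\infty$ and $\vartheta\ge\iota^{-C}$.

*Step 1: the clocks.* Lemma D.3(ii) gives $\max_i\tau_i^{(t)}\le(1+o(1))\tau_*$. By Proposition 5.2, each $i$ has some $r$ with $\rho^{(t)}_{y_i,r,i}\ge1$. For this $r$, Lemma D.3(iii) gives $(q-2)G_{ii}\tau_i^{(t)}\ge v_0^{2-q}-C$.

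Hence $\tau_i^{(t)}\ge(1-o(1))\tau_*$ whenever $\max_rz^{(0)}_{y_i,r,i}\le s\|\xi_i\|\sqrt{2\log m}$. For each $i$, this condition fails with probability at most $m\bar\Phi(\sqrt{2\log m})\to0$. Therefore
$$\frac1n\sum_i(\tau_i^{(t)}/\tau_*-1)^2=o_{\mathbb P}(1).\tag{D.7}$$

*Step 2: the signal margin.* By the law of large numbers,
$$\frac1m\sum_{j,r}(a^{(0)}_{j,r,k})^{2q-2}=(2\kappa_{2q-2}+o_{\mathbb P}(1))(s\nu)^{2q-2},\qquad\sum_{i\in I_k}y_i\hat y_i=(1-2p+o_{\mathbb P}(1))\frac n2.$$
Lemma A.1(e) and $\nu^q\le1/n$ give $\Gamma_k^{(0)}=o(s^q\sqrt V)$. Combining these with (B.2) and (D.7),
$$\frac{\Gamma_k^{(t)}}{s^q\sqrt V}=(1-2p)R\,(1+o_{\mathbb P}(1))+o_{\mathbb P}(1).\tag{D.8}$$

*Step 3: the typical coefficients.* Let $\tilde\rho=\tau_*(z^{(0)})_+^{q-1}$ and $\delta=(\log\iota/\log m)^{1/4}\to0$. A triple with $z^{(0)}\le\delta bs$ is regular, and Lemma D.3(ii,iii) gives $v_t=(1+o(1))v_0$ for it. By (5.2), $|z^{(t')}-z^{(0)}|=o(z^{(0)}_++s)$ for all $t'\le t$. Uniformly over such triples,
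$$\rho'=\tau_i^{(t)}\big[(z^{(0)})_+^{q-1}+o\big((z^{(0)}_++s)^{q-1}\big)\big].$$
The other triples form a fraction at most $2\bar\Phi(\delta b/2)+C\iota/m$, which is eventually smaller than any fixed negative power of $\iota$. On them, both $\rho'$ and $\tilde\rho$ are at most $\iota^Cs$.

Integrating the tail bound in Lemma A.1(c), and using (b), gives $m^{-1}\sum_r(z^{(0)}_{j,r,i})_+^{2q-2}\le Cs^{2q-2}$ for all $j,i$. With (D.7), we conclude that
$$\frac1{nm}\sum_{j,r,i}(\rho'_{j,r,i}-\tilde\rho_{j,r,i})^2=o_{\mathbb P}(\vartheta^2s^2).$$

*Step 4: the test noise.* From here on, $o_{\mathbb P}$ also includes the randomness of $\xi$. The remainder in (D.5) is $o(s^q\sqrt V)$. Replace $\rho'$ by $\tilde\rho$ in its middle term. By Cauchy–Schwarz, the $\xi$-expectation of the absolute change is at most
$$\frac{Cs^{q-1}}{m\sqrt d}\sum_{j,r}\|\rho'_{j,r,\cdot}-\tilde\rho_{j,r,\cdot}\|_2=o_{\mathbb P}\big(s^q\vartheta\sqrt{n/d}\big).$$
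The middle term becomes $q\vartheta s^q\sum_iy_i\langle\xi_i,\xi\rangle k_i$, where
$$k_i=\frac{s^{2-2q}}m\sum_{j,r}\langle w^{(0)}_{j,r},\xi\rangle_+^{q-1}\langle w^{(0)}_{j,r},\xi_i\rangle_+^{q-1}.$$
The vectors $\xi$ and $\xi_i$ are asymptotically orthonormal, so $k_i\to2\kappa_{q-1}^2$ in probability. All moments of $k_i$ are bounded, so the convergence also holds in $L^4$.

The $y_i$ are independent uniform signs, independent of $W^{(0)}$ and of all noise vectors. Cross terms therefore vanish, and
$$\mathbb E\Big[\sum_iy_i\langle\xi_i,\xi\rangle(k_i-2\kappa_{q-1}^2)\Big]^2=n\,\mathbb E\big[\langle\xi_1,\xi\rangle^2(k_1-2\kappa_{q-1}^2)^2\big]=o(n/d).$$
We have shown that $h^{(t)}(\xi)/(s^q\sqrt V)=X(\xi)+o_{\mathbb P}(1)$, where
$$X(\xi)=V^{-1/2}\Big[s^{-q}h^{(0)}(\xi)+2q\kappa_{q-1}^2\vartheta\Big\langle\sum_iy_i\xi_i,\xi\Big\rangle\Big].$$

*Step 5: the limit law.* Let $\xi,\xi'$ be independent test noises. They are asymptotically orthonormal. Conditionally on them, the two terms of $X$ are independent, because one depends only on $W^{(0)}$ and the other only on the training data.

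By Lyapunov's central limit theorem, $\sqrt m\,s^{-q}(h^{(0)}(\xi),h^{(0)}(\xi'))$ converges to $N(0,2(\kappa_{2q}-\kappa_q^2)I_2)$. Also $\sum_iy_i\xi_i\sim N(0,nP/d)$ exactly. Pass to subsequences along which the ratio of the two summands of $V$ converges in $[0,\infty]$. Along each one, $(X(\xi),X(\xi'))$ converges to $N(0,I_2)$, so the full sequence does too.

Thus, for each real $x$, the random variable $\mathbb P_\xi(X(\xi)\le x)$ has mean tending to $\Phi(x)$ and second moment tending to $\Phi(x)^2$. It therefore converges to $\Phi(x)$ in probability. The convergence is uniform in $x$, by monotonicity and the continuity of $\Phi$. By Step 4, the same holds for $h^{(t)}(\xi)/(s^q\sqrt V)$.

Finally,
$$\mathrm{Err}=(1-p)\,\mathbb P(\Gamma_{\hat y}+\hat yh(\xi)\le0)+p\,\mathbb P(\Gamma_{\hat y}+\hat yh(\xi)\ge0).$$
Insert (D.8), and use that $\Phi(-x(1+o(1))+o(1))=\Phi(-x)+o(1)$ uniformly in $x\ge0$. ∎
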